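# THE COMMUNICATION COST OF CLIENT-OBSERVED PRIVACY IN PRINCIPAL COMPONENT ANALYSIS FOR VERTICALLY PARTITIONED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many bits are needed for differentially private rank-$k$ PCA when the $n$ columns of an $m$-row dataset belong to different clients. The SPCA protocol attains the centralized error, with privacy against both the server and the clients, by feeding the entire dataset into a secure computation. We show that this much communication can be unavoidable, and that privacy against the clients is the reason. Consider a constant number of clients with equal shares, and let $k=\Theta(n)$ or $m\ge n^2/\epsilon^2$. Over an explicit range of accuracies starting at the centralized one, error $k\alpha$ costs
$$\tilde\Theta\Big(\min\Big\{mn,\ \frac{m^2+mn^2/\epsilon^2}{\alpha^2}\Big\}\Big)$$
bits. The lower bound allows unlimited interaction, correlated randomness and a trusted helper. The upper bound needs only an honest majority. With privacy against the server alone, polynomially fewer bits can suffice, even for $k=1$ and constant $\epsilon$.

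## 1 INTRODUCTION

In vertical federated learning, several clients hold different attributes of the same individuals. Secure multiparty computation (MPC) lets them combine these attributes, and differential privacy (DP) limits what the result reveals. A client knows more about the execution than the server does, so the two observers must be treated separately.

The paper *Differentially Private Principal Component Analysis for Vertically Partitioned Data* (henceforth [SPCA]) formalizes this as *server-observed* and *client-observed* DP. Its protocol satisfies both and has the centralized error $\tilde O(k\sqrt n/\epsilon)$. It also argues that privacy adds little communication, since sharing the noise is cheaper than computing the covariance matrix exactly.

However, the answer is approximate, so exact computation is a generous benchmark. A non-private protocol could compress the data, or exchange a few matrix-vector products. In this paper we determine how much of that saving survives privacy.

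**Related works.** Hadar et al. (2019) determined the interactive communication complexity of estimating a correlation. Rahmani et al. (2024) and Tan & Han (2026) treat vertically split covariance matrices. These bounds do not involve privacy. McGregor et al. (2010) proved accuracy lower bounds for two-party DP. Statistical rates under vertical privacy constraints were recently obtained for regression (Auddy et al., 2026) and for non-interactive covariance estimation (arXiv:2612.20070). With an honest majority, MPC recovers the centralized accuracy, and the issue becomes its cost.

For horizontally partitioned data, strong compression is compatible with the centralized error (Chen et al., 2023). Blocki et al. (2025) show that DP can force an algorithm to read many rows, which does not preclude a short sketch. Linear communication is necessary for single-server private information retrieval (Chor et al., 1995) and for statistically secure evaluation of certain functions (Damgård et al., 2019). Those results require correct answers and small total leakage, whereas we allow approximation and constant $\epsilon$ per record. Computational assumptions permit sublinear private approximations (Indyk & Woodruff, 2006). As in [SPCA], privacy here is information-theoretic.

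**Our contribution.** *Does protecting the records from the other clients force each client to send essentially all of her data?*

We show that it does at the centralized accuracy, when $k=\Theta(n)$ or the dataset is tall. Theorem 1 bounds the number of bits that a client must send in order to keep *other* clients' data private from her. To our knowledge, it is the first communication lower bound for private PCA that holds with an honest majority and exceeds the non-private cost. Theorem 2 gives a sketched version of SPCA that matches it up to logarithms when $k=\Theta(n)$ or $m\ge n^2/\epsilon^2$. Otherwise, the bounds differ by a factor of at most $\tilde O(n/k)$.

## 2 PRELIMINARIES

Throughout, $0<\epsilon\le1$ and $\ell=\log(mn/(\epsilon\delta))$. There are $N$ clients, and $\tilde O$ hides powers of $N$ and $\ell$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms.

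### 2.1 Principal Component Analysis (PCA)

A dataset is a matrix $D\in\mathbb R^{m\times n}$ with rows of norm at most 1. We do not require centering. Let $C=D^TD$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. The error of a rank-$k$ orthogonal projector $P$ is
$$err(P)=\lambda_1+\dots+\lambda_k-\operatorname{tr}(PC).$$
If $P$ projects onto the top $k$ eigenvectors of $C+E$, its optimality for $C+E$ gives
$$err(P)\le\min\{2k\|E\|,\ \sqrt{2k}\,\|E\|_F\}.\tag{1}$$
Let $\alpha_0$ be $\sqrt n/\epsilon$ times a sufficiently large fixed power of $N\ell$. Up to such factors, $k\alpha_0$ is the centralized error of Dwork et al. (2014).

### 2.2 Differential Privacy (DP)

Two distributions $Q,Q'$ are $(\epsilon,\delta)$-close if $Q(\mathcal O)\le e^\epsilon Q'(\mathcal O)+\delta$ for every event $\mathcal O$, and vice versa. If their Rényi divergences of order $\omega$ are at most $\tau$ in both directions, they are $(\tau+\frac{\log(1/\delta)}{\omega-1},\delta)$-close (Mironov, 2017).

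Let $\mathrm{Sk}(\mu)$ be the difference of two independent Poisson variables of mean $\mu$. We use the following bound, simplified using $\|v\|_1\le\|v\|_2^2$ for integer vectors.

**Lemma 1** (Agarwal et al., 2021). *Let $z$ have independent $\mathrm{Sk}(\mu)$ coordinates, let $v$ be an integer vector, and let $\omega\ge2$ be an integer. The Rényi divergence of order $\omega$ between $v+z$ and $z$ is at most $(\omega+3)\|v\|_2^2/(4\mu)$.*

Thus $\mu=O(\|v\|_2^2\ell/\epsilon^2)$ suffices for $(\epsilon,\delta)$-closeness.

### 2.3 Secure Multiparty Computation (MPC)

In the BGW protocol (Ben-Or et al., 1988), a semi-honest coalition of fewer than $N/2$ clients learns nothing beyond its inputs and the output. Sharing an input costs $O(N)$ field elements. Opening the inner product of two shared vectors, plus one summand from each client, costs $O(N^2)$ field elements, whatever the length of the vectors.

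## 3 PROBLEM DEFINITION AND CHALLENGES

### 3.1 Communication in Vertical Federated Learning

Client $q$ holds a block $D_q$ of columns. The parties start with random strings that are independent of the data and may be arbitrarily correlated. They then exchange bit strings over private channels. The server outputs a rank-$k$ projector $P$, and **the clients learn this output**, as they do in SPCA. The error of a protocol is $\sup_D\mathbb E\,err(P)$.

A set $T$ of clients *uploads at most $B$ bits* if, once all random strings and the other clients' data are fixed, the sequence of messages leaving $T$ takes at most $2^B$ values. Our lower bound counts only this upload. Our upper bounds count all messages.

### 3.2 Privacy Requirements

**Definition 1.** *A protocol satisfies $(\epsilon,\delta)$-$T$-observed DP if the views of the coalition $T$ are $(\epsilon,\delta)$-close on any two datasets that differ in one row and agree on the columns of $T$. The view consists of the coalition's data, random strings and messages, and the output.*

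Taking $T$ to be the server gives server-observed DP, and taking a single client gives client-observed DP. We make two adjustments to the definitions in [SPCA]. Neighbors agree on the observer's own columns, since she sees them. Also, $m$ is public, with an absent record represented by a zero row.

### 3.3 Baseline Solutions and Challenges

**Baseline with both levels of DP.** If each column is shared only once, SPCA uses $\tilde O(mn+n^2)$ bits.

**Baselines with server-observed DP only.** Known tools give cheaper protocols here. The first is the random projection mechanism of Blocki et al. (2012) and Sheffet (2019). The second is Chebyshev iteration. Proofs are in Appendix A.1.

**Proposition 1.** *For $k=\Theta(n)$ and $\alpha_0\le\alpha\le m/n$, server-observed DP and error $O(k\alpha)$ are achievable with $\tilde O(m^2/\alpha^2)$ bits.*

**Proposition 2.** *For $k=1$ and $\alpha_0\le\alpha\le m$, server-observed DP and error $O(\alpha)$ are achievable with $\tilde O((m+n)\sqrt{m/\alpha})$ bits.*

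**Challenges.** The first protocol relies on a secret projection, but a client knows the projection she applies. The second shows each client linear combinations of the others' columns. A lower bound must exclude every repair of these defects. In particular, it must handle a client who learns about the others' data over many rounds and adapts what she sends.

## 4 OUR SOLUTION AND ANALYSIS

**Idea.** We run SPCA on public sketches of the columns. A sketch of length $s$ raises the sensitivity from $O(1)$ to about $\sqrt{m/s}$, and we raise the noise accordingly. Equal sketch lengths would waste bits on directions of small variance. Each client therefore first diagonalizes her own block privately, and each direction receives a length proportional to its variance.

**The algorithm.** Let $n\le s\le m$. Set $\gamma=m^2n$, $H=\lfloor\log_2 4n\rfloor$ and $\kappa=\gamma^22^Hs$. With sufficiently large constants, set $\Delta=\Theta(\ell\sqrt{m/s})$ and $\mu=\Theta(\kappa^2\Delta^2\ell/\epsilon^2)$.

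---
**Algorithm 1:** Sketched SPCA

1. Client $q$ publishes $D_q^TD_q$ plus symmetric Gaussian noise of standard deviation $\Theta(\sqrt\ell/\epsilon)$, rounded to $O(\ell)$ bits per entry. These blocks form a block-diagonal matrix $K$.
2. Each client rotates her columns to a public eigenbasis of her block of $K$. She truncates the entries toward zero to multiples of $1/\gamma$. Call the resulting columns $d_1,\dots,d_n$.
3. The *level* $h(j)$ is the least $h\ge0$ such that the eigenvalue of $K$ belonging to column $j$ is at most $2^hm/n$. If some level $h$ has more than $4n/2^h$ columns, output a fixed projector.
4. Draw independent public uniform sign matrices $S_h\in\{\pm1\}^{2^hs\times m}$ for $0\le h\le H$. The owner of $d_j$ secret-shares $\gamma S_hd_j$ for all $h\le h(j)$.
5. For $j\le l$ and $h=\min\{h(j),h(l)\}$, let $\hat C[j,l]=\langle S_hd_j,S_hd_l\rangle/(2^hs)$. Using BGW, open the integer $\kappa\hat C[j,l]+\sum_qz_q$, where client $q$ supplies a fresh $z_q\sim\mathrm{Sk}(\mu/N)$.
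6. Output the projector onto the top $k$ eigenvectors of the opened symmetric matrix, rotated back to the original coordinates.

---

**Overheads.** A column of level $h$ contributes fewer than $2^{h+1}s$ shared numbers, for a total of $O(ns\log n)$. Field elements of $O(\ell)$ bits make wrap-around negligibly likely. Since $s\ge n$, the total communication is $\tilde O(ns)$ bits.

### 4.1 Analysis

Our main result is the lower bound, proved in Appendix A.2.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let a set $T$ of clients hold at least $p$ columns, and let the other clients hold at least $k$ columns, where $k\le p$. Suppose that*
$$p\ge\frac1c,\qquad m\ge\frac{p^2}{ck},\qquad\delta\le\frac{\epsilon^2k}{p^2},\qquad\alpha\le c\min\Big\{\frac{\sqrt m}{\epsilon},\frac{m\sqrt k}{p^{3/2}}\Big\}.$$
*If a protocol has error at most $k\alpha$, satisfies $(\epsilon,\delta)$-$T$-observed DP, and $T$ uploads at most $B$ bits, then*
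$$B\ge c\min\Big\{mp,\ \frac{m^2+mkp/\epsilon^2}{\alpha^2}\Big\}.$$

No privacy is required against parties outside $T$, so they may include a trusted helper. The upper bound is proved in Appendix A.3.

**Theorem 2.** *Let $N\ge3$ and $\alpha_0\le\alpha\le m/n$. For every $k$, there is a protocol with error at most $k\alpha$ and total communication*
$$\tilde O\Big(\min\Big\{mn,\ \frac{m^2+mn^2/\epsilon^2}{\alpha^2}\Big\}\Big).\tag{2}$$
*It satisfies $(\epsilon,\delta)$-$T$-observed DP for every coalition of the server and fewer than $N/2$ clients.*

Applying Theorem 1 to one client, with $p=n/N$, gives the following.

**Corollary 1.** *Let a constant number $N\ge3$ of clients hold equal shares. Let $k\le n/N$, $\delta\le\epsilon^2/n^2$ and $\alpha_0\le\alpha\le c\min\{\sqrt m/\epsilon,\ m\sqrt k/n^{3/2}\}$. If $k=\Theta(n)$ or $m\ge n^2/\epsilon^2$, then Eq. 2 is the optimal communication under both levels of DP, up to logarithms. At $\alpha=\alpha_0$, every client must upload $\tilde\Omega(mn)$ bits.*

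## 5 COMPARISON OF THE TWO PRIVACY LEVELS

Take $k=\Theta(n)$ and a budget of $B$ bits in the range of Corollary 1, below $mn$ by a sufficient polylogarithmic factor. Up to logarithms, server-observed DP allows the error per component on the left, while the optimum under both levels is on the right:
$$\frac m{\sqrt B}+\frac{\sqrt n}{\epsilon}\qquad\text{versus}\qquad\frac m{\sqrt B}+\frac{\sqrt n}{\epsilon}\sqrt{\frac{mn}B}.$$
Against the server, the errors due to compression and privacy add. Against the clients, compression also multiplies the privacy error by the square root of the compression ratio.

Table 1 gives two polynomial separations. In each row, $m$ is the smallest size at which Corollary 1 applies.

Table 1: Bits needed for error $O(k\alpha_0)$, with constant $\epsilon$ and $N$, and $\delta=n^{-5}$.

| Rank $k$ | Records $m$ | Server-observed DP | Both levels of DP |
|---|---|---|---|
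| $n/N$ | $\tilde\Theta(n^{3/2})$ | $\tilde O(n^2)$ | $\tilde\Theta(n^{5/2})$ |
| $1$ | $\tilde\Theta(n^2)$ | $\tilde O(n^{11/4})$ | $\tilde\Theta(n^3)$ |

## 6 CONCLUSION

With an honest majority, client-observed DP allows the centralized error, but it can raise communication polynomially. In the range of Corollary 1, sharing the whole dataset is optimal at that error, and Sketched SPCA is optimal at larger errors, both up to logarithms. We leave open the gap for $k\ll n$ with $m\ll n^2/\epsilon^2$, and the exact trade-off outside the stated range of $\alpha$.

## REFERENCES

- [SPCA] Differentially private principal component analysis for vertically partitioned data. Manuscript.
- Agarwal, Kairouz, Liu. The Skellam mechanism for differentially private federated learning. NeurIPS, 2021.
- Auddy, Cai, Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230, 2026.
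- Ben-Or, Goldwasser, Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. STOC, 1988.
- Blocki, Blum, Datta, Sheffet. The Johnson-Lindenstrauss transform itself preserves differential privacy. FOCS, 2012.
- Blocki, Fichtenberger, Grigorescu, Mukherjee. Differential privacy and sublinear time are incompatible sometimes. ITCS, 2025.
- Bun, Ullman, Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- Cai, Wang, Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.
- Chen, Song, Özgür, Kairouz. Privacy amplification via compression. NeurIPS, 2023.
- Chor, Goldreich, Kushilevitz, Sudan. Private information retrieval. FOCS, 1995.
- Damgård, Larsen, Nielsen. Communication lower bounds for statistically secure MPC, with or without preprocessing. CRYPTO, 2019.
- Dwork, Talwar, Thakurta, Zhang. Analyze Gauss. STOC, 2014.
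- Hadar, Liu, Polyanskiy, Shayevitz. Communication complexity of estimating correlations. STOC, 2019.
- Indyk, Woodruff. Polylogarithmic private approximations and efficient matching. TCC, 2006.
- Latała. Some estimates of norms of random matrices. Proc. AMS, 2005.
- McGregor, Mironov, Pitassi, Reingold, Talwar, Vadhan. The limits of two-party differential privacy. FOCS, 2010.
- Mironov. Rényi differential privacy. CSF, 2017.
- Price. A useful theorem for nonlinear devices having Gaussian inputs. IRE Trans. Inf. Theory, 1958.
- Rahmani, Yassaee, Aref. Fundamental limits of distributed covariance matrix estimation under communication constraints. ICML, 2024.
- Reiss, Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. Ann. Statist., 2020.
- Sheffet. Old techniques in differentially private linear regression. ALT, 2019.
- Tan, Han. Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model. arXiv:2606.07124, 2026.
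- Tight bounds for vertically distributed differentially private covariance estimation via a quasi-Gaussian exponential mechanism. arXiv:2612.20070, 2026.
- Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, 2012.

# A APPENDIX

## A.1 Baseline Solutions with Server-Observed DP

Since $err\le m$, failure events of probability $O(1/m)$ add only $O(1)$ to the expected error. "With high probability" refers to such events.

*Proof of Proposition 1.* Let $s=\lceil m^2/(n\alpha^2)+\ell\rceil$ and $\lambda=\Theta(\sqrt{s\ell}/\epsilon)$. The clients share a standard Gaussian $s\times m$ matrix $S$, hidden from the server. Client $q$ sends $SD_q+\sqrt\lambda Z_q$ for an independent standard Gaussian $Z_q$. Rounding to $O(\ell)$ bits per entry is post-processing and has negligible effect on the error.

The server thus holds $s$ independent samples from $\mathcal N(0,\Sigma)$, where $\Sigma=C+\lambda I$. For neighbors, $\Sigma'^{-1}\Sigma$ has at most two eigenvalues different from 1, each within $1/\lambda$ of 1. If $\omega|b|\le1/2$, the Rényi divergence of $\mathcal N(0,1+b)$ from $\mathcal N(0,1)$ is
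$$-\tfrac12\log(1+b)-\tfrac{1}{2(\omega-1)}\log(1-(\omega-1)b)\le\omega b^2/2.$$
The total divergence is at most $\omega s/\lambda^2$, and $\omega=1+2\ell/\epsilon$ gives DP.

The sample covariance satisfies $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le2(m+n\lambda)^2/s$. By Eq. 1, its top-$k$ projector has expected error $O(\sqrt{kn}\,\alpha)=O(k\alpha)$. The communication, including the announcement of the output, is $\tilde O(ns+n^2)=\tilde O(m^2/\alpha^2)$. $\square$

*Proof of Proposition 2.* Truncate the data toward zero to multiples of $1/(m^2n)$, which changes $C$ by $O(1)$ in norm. Client 1 samples a symmetric Gaussian matrix $E$ with entries of standard deviation $\Theta(\sqrt\ell/\epsilon)$. Put $M=C+E+\alpha I$. With high probability, $\|E\|\le\alpha$ and $0\preceq M\preceq3mI$.

For a vector $v$ with $O(\ell)$-bit entries, the clients compute $Dv$ and then $D^TDv$ exactly with $\tilde O(m+n)$ bits. Client 1 uses only the products $Mv$ and sends only her final answer to the server. This answer is a post-processing of the Gaussian mechanism.

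Given $\Lambda\in(0,3m]$, start from a uniform unit vector $x_0$ and compute
$$x_1=M\tilde x_0/\Lambda,\qquad x_{j+1}=2M\tilde x_j/\Lambda-x_{j-1},$$
where $\tilde x_j$ is $x_j$ rounded to relative accuracy $\eta$. Suppose that $\|M\|\ge\Lambda+\alpha$, and write $\|M\|/\Lambda=\cosh t$, so that $t=\Omega(\sqrt{\alpha/m})$.

The Chebyshev polynomials satisfy $\|T_j(M/\Lambda)\|\le e^{jt}$ and $\|U_j(M/\Lambda)\|\le(j+1)e^{jt}$. Rounding errors propagate through the $U_j$, so induction gives
$$\|x_d-T_d(M/\Lambda)x_0\|\le4d^2\eta e^{dt}\qquad\text{if }4d^2\eta\le1.$$
The polynomial $T_d$ multiplies the top component of $x_0$ by at least $e^{dt}/2$, and does not enlarge components with eigenvalue at most $\Lambda$. With high probability the top component is at least inverse polynomial in $mn$. Hence $d=O(\ell\sqrt{m/\alpha})$ and an inverse polynomial $\eta$ give $\tilde x_d$ a Rayleigh quotient of at least $\Lambda-\alpha$.

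One more product tests this inequality. Binary search over multiples of $\alpha$ then finds a vector with Rayleigh quotient $\|M\|-O(\alpha)$. $\square$

## A.2 Detailed Analysis of the Lower Bound

We use the fingerprinting method (Bun et al., 2014) in its score form (Cai et al., 2023). We also use two ideas from the interactive analysis of Hadar et al. (2019): expressing correlation through common randomness, and reducing a transcript to single records. The new step is to bound the two factors of the score by different resources, one by communication and the other by privacy.

**The hard instances.** Let $r=k/p$ and $\phi(t)=\frac12\sin t$. Fix $\Theta\in\mathbb R^{p\times k}$ with $\|\Theta\|<1$. Independently for each row $i$:

- Draw jointly Gaussian $\xi_i\sim\mathcal N(0,I_p)$ and $\zeta_i\sim\mathcal N(0,I_k)$ with $\mathbb E\xi_i\zeta_i^T=\Theta$.
- Draw $x_i\in\{\pm1\}^p$ with independent coordinates of means $\phi(\xi_{ia})$.
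- With probability $1-r$, set $y_i=0$. Otherwise draw $y_i\in\{\pm1\}^k$ with independent coordinates of means $\phi(\zeta_{ib})$.

The record is $(x_i/\sqrt{2p},\,y_i/\sqrt{2k})$, padded with zeros. The coalition $T$ holds the matrix $X$ with rows $x_i$, and the other clients hold $Y$. Given $\Xi=(\xi_i,\zeta_i)_{i\le m}$, all the $x_i$ and $y_i$ are independent.

Let $A$ be the $p\times k$ block of the output $P$ that pairs these two sets of columns. Then $\|A\|\le1$ and $\|A\|_F\le\sqrt k$. Put $\Psi(\Theta)=\mathbb E_\Theta A$, a smooth function of $\Theta$, and $\operatorname{div}\Psi=\sum_{a,b}\partial\Psi_{ab}/\partial\Theta_{ab}$.

**Lemma 2** (Privacy and communication bound the divergence). *If the protocol satisfies $(\epsilon,\delta)$-$T$-observed DP with $\delta\le\epsilon^2k/p^2$, and $T$ uploads at most $B$ bits, then*
$$\operatorname{div}\Psi(\Theta)\le\min\Big\{4\epsilon r\sqrt{mB},\ \sqrt{k^3(6B+9\epsilon^2m)/p}\Big\}.$$

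*Proof.* **Step 1: factoring the score.** Let $\Pi$ consist of the random strings of $T$, the messages between $T$ and the outside, and the output.

Given $\Xi$ and the random strings of $T$, the matrix $X$ is independent of the pair formed by $Y$ and the outside random strings. The event that a particular message sequence occurs is the intersection of a condition on $X$ and a condition on this pair. The output is a function of the pair and the messages. Hence $X$ and $Y$ are independent given $\mathcal G=(\Xi,\Pi)$.

Define matrices $U$ and $W$, with rows $u_i$ and $w_i$, by
$$u_{ia}=\frac{x_{ia}\phi'(\xi_{ia})}{1+x_{ia}\phi(\xi_{ia})},\qquad w_{ib}=\frac{y_{ib}\phi'(\zeta_{ib})}{1+y_{ib}\phi(\zeta_{ib})}.$$
These are the derivatives of $\log\Pr[X,Y\mid\Xi]$ in $\xi_{ia}$ and $\zeta_{ib}$. Given $\Xi$, the coordinates of $u_i$ are independent, have mean zero and lie in $[-1,1]$. The same holds for $w_i$ given $\Xi$ and $y_i\ne0$. If $y_i=0$, then $w_i=0$.

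For a smooth $f$ with bounded derivatives, Price's (1958) identity states that
$$\partial_{\Theta_{ab}}\mathbb Ef(\Xi)=\sum_i\mathbb E\,\partial_{\xi_{ia}}\partial_{\zeta_{ib}}f(\Xi).$$
Apply it to $f=\mathbb E[A_{ab}\mid\Xi]$. With $\hat U=\mathbb E[U\mid\mathcal G]$ and $\hat W=\mathbb E[W\mid\mathcal G]$, conditional independence gives
$$\operatorname{div}\Psi=\mathbb E\langle A,U^TW\rangle=\mathbb E\langle A,\hat U^T\hat W\rangle.\tag{3}$$
We reveal the two sides in opposite orders, setting
$$a_i=\mathbb E[u_i\mid\mathcal G,x_{<i}],\qquad b_i=\mathbb E[w_i\mid\mathcal G,y_{>i}].$$

**Step 2: communication.** Given $\Xi$, Hoeffding's lemma gives $\mathbb Ee^{\langle v,u_i\rangle}\le e^{\|v\|^2/2}$ for all $v$. By the variational formula for relative entropy, $\mathbb E\|a_i\|^2\le2I(x_i;\Pi\mid\Xi,x_{<i})$.

Given $\Xi$, the matrix $X$ is independent of $Y$ and all random strings. Once these are fixed, $\Pi$ takes at most $2^B$ values. Hence $I(X;\Pi\mid\Xi)\le B\log2$. Jensen's inequality and the chain rule give
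$$\mathbb E\|\hat U\|_F^2\le\sum_i\mathbb E\|a_i\|^2\le2B.\tag{4}$$

**Step 3: privacy.** Condition on $\Xi$, $X$ and all rows of $Y$ except $y_i$. Let $Q_y$ be the law of $\Pi$ when $y_i=y$, and let $Q$ be its average over $y_i$. Each $Q_y$ is $(\epsilon,\delta)$-close to $Q$. Splitting a bounded function $f$ into positive and negative parts gives
$$\mathbb E_{Q_y}f-\mathbb E_Qf\le2\epsilon\,\mathbb E_Q|f|+2\delta\|f\|_\infty.$$

Let $g(\Pi)$ be the conditional mean of $w_i$ given $\Pi$. Take $f=\langle g,w_i(y)\rangle$, so that $\|f\|_\infty\le k$, and average over $y$. The left side becomes $\mathbb E\|g\|^2$, because $\mathbb Ew_i=0$. For each fixed $v$ we have $\mathbb E|\langle v,w_i\rangle|\le r\|v\|$. Therefore
$$\mathbb E\|g\|^2\le2\epsilon r\,(\mathbb E\|g\|^2)^{1/2}+2\delta k.$$
Since $\delta k\le\epsilon^2r^2$, this gives $\mathbb E\|g\|^2\le8\epsilon^2r^2$. By Jensen's inequality,
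$$\mathbb E\|\hat W\|_F^2\le\sum_i\mathbb E\|b_i\|^2\le8m\epsilon^2r^2.\tag{5}$$
Now $\langle A,\hat U^T\hat W\rangle\le\|\hat U\|_F\|\hat W\|_F$, so Eqs. 3–5 prove the first bound of the lemma.

Under the same conditioning, $\|a_i\|^2$ is a function of $\Pi$ with values in $[0,p]$, and $\mathbb E\|w_i\|^2\le rk$. Closeness of $Q_y$ and $Q$ therefore also gives
$$\mathbb E\big[\|a_i\|^2\|w_i\|^2\big]\le rk\,(3\,\mathbb E\|a_i\|^2+\delta p).\tag{6}$$

**Step 4: interaction.** Let $Z_i=(u_i-a_i)(w_i-b_i)^T$. Given $\mathcal G$, its two factors are independent martingale differences. So the $Z_i$ have conditional mean zero and are mutually orthogonal. Moreover,
$$\mathbb E[\langle Z_i,u_jw_j^T\rangle\mid\mathcal G]=\mathbb E[\langle u_i-a_i,u_j\rangle\mid\mathcal G]\;\mathbb E[\langle w_i-b_i,w_j\rangle\mid\mathcal G].$$
The first factor vanishes for $j<i$, and the second for $j>i$. For $j=i$ the product equals
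$$\mathbb E[\|Z_i\|_F^2\mid\mathcal G]=\mathbb E[\|u_i\|^2-\|a_i\|^2\mid\mathcal G]\;\mathbb E[\|w_i\|^2-\|b_i\|^2\mid\mathcal G].\tag{7}$$
Since $\mathbb E[U^TW\mid\mathcal G]=\hat U^T\hat W$, Bessel's inequality gives
$$\mathbb E\|\hat U^T\hat W\|_F^2+\sum_i\mathbb E\|Z_i\|_F^2\le\mathbb E\|U^TW\|_F^2=\sum_i\mathbb E\big[\|u_i\|^2\|w_i\|^2\big].$$
The equality holds because the terms $u_iw_i^T$ are independent and centered given $\Xi$. Expanding Eq. 7, and then using Eqs. 4–6 and $\|u_i\|^2\le p$, we obtain
$$\begin{aligned}\mathbb E\|\hat U^T\hat W\|_F^2&\le\sum_i\mathbb E\big[\|a_i\|^2\|w_i\|^2+\|u_i\|^2\|b_i\|^2\big]\\&\le6rkB+mrk\delta p+8mp\epsilon^2r^2\le\frac{k^2}p(6B+9\epsilon^2m).\end{aligned}$$
Eq. 3 and $\|A\|_F\le\sqrt k$ prove the second bound. $\square$

**Lemma 3** (Accuracy forces a large divergence). *Let $\bar\alpha=\max\{\alpha,\sqrt{m/p}\}$. Under the hypotheses of Theorem 1, some $\Theta$ with $\|\Theta\|\le1/2$ satisfies*
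$$\operatorname{div}\Psi(\Theta)\ge c_0\,\frac{mk^{3/2}}{\bar\alpha\sqrt p}.$$
*Here $c_0>0$ is absolute and does not depend on $c$, provided $c$ is small enough.*

*Proof.* Let $\beta=m\sqrt k/(8ep^{3/2})$ and $\rho=L\bar\alpha/\beta$, where $L$ is a large constant chosen below. The hypotheses give $\rho=O(L\sqrt c)$, so we may assume $\rho\le1/2$. Fix $\Theta$ with $\|\Theta\|\le\rho$.

Standard Gaussians with correlation $t$ satisfy $\mathbb E\sin\xi\sin\zeta=e^{-1}\sinh t$. With $\sinh$ applied entrywise, the mean of $C$ on the $p+k$ active columns is therefore
$$\mathbb EC=\frac m{2p}I+\beta\begin{pmatrix}0&\sinh\Theta\\ \sinh\Theta^T&0\end{pmatrix}.$$

Write $C-\mathbb EC=R_1+R_2$, where $R_1$ is the $p\times p$ block. The entries of $X$ are independent uniform signs, and $m\ge p$. Hence $\mathbb E\|R_1\|=O(\sqrt{m/p})$ (Vershynin, 2012, Theorem 5.39). Before centering, each row's contribution to $R_2$ has Frobenius norm at most 1 and vanishes if $y_i=0$. Hence $\mathbb E\|R_2\|_F^2\le mr$. For any two rank-$k$ projectors, possibly depending on the data, it follows that
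$$\mathbb E\big|\operatorname{tr}\big((P-P')(C-\mathbb EC)\big)\big|=O(k\sqrt{m/p}).$$

Take a thin singular value decomposition $\Theta=V_1\Sigma V_2^T$. Let $P_*$ project onto the columns of $\frac1{\sqrt2}\binom{V_1}{V_2}$. Its off-diagonal block $A_*$ satisfies $2\langle A_*,\Theta\rangle=\|\Theta\|_*$.

Accuracy gives $\mathbb E\operatorname{tr}((P-P_*)C)\ge-k\alpha$. The identity part of $\mathbb EC$ contributes at most zero to this trace, since $P_*$ is supported on the active columns. Thus $2\beta\langle\Psi-A_*,\sinh\Theta\rangle\ge-O(k\bar\alpha)$. Using $\|\sinh\Theta-\Theta\|_F\le\rho^3\sqrt k$, we get
$$2\langle\Psi(\Theta),\Theta\rangle\ge\|\Theta\|_*-k\rho\,\big(4\rho^2+O(1/L)\big).\tag{8}$$

Now give $\Theta$ independent $\mathcal N(0,\tau^2)$ entries, with $\tau=\rho/(8\sqrt p)$. Let $\chi(\Theta)$ equal 1 for $\|\Theta\|\le\rho/2$, equal 0 for $\|\Theta\|\ge\rho$, and be linear in $\|\Theta\|$ in between.

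Since $\mathbb E\|\Theta\|\le\tau(\sqrt p+\sqrt k)\le\rho/4$, we have $\chi=1$ with probability at least $1/2$. Each squared entry exceeds $0.09\tau^2$ with probability at least $3/4$. Hence, for an absolute $c_1>0$,
$$\mathbb E[\chi\|\Theta\|_*]\ge\mathbb E[\chi\|\Theta\|_F^2]/\rho\ge c_1k\rho.$$
Choose $L$ large and then $c$ small, so that the loss in Eq. 8 is at most $c_1k\rho/2$. Then $\mathbb E[\chi\langle\Psi,\Theta\rangle]\ge c_1k\rho/4$.

The vector field $\chi\Psi$ is Lipschitz with compact support, and $\|\nabla\chi\|_F\le2/\rho$. Gaussian integration by parts gives
$$\mathbb E[\chi\operatorname{div}\Psi]=\frac{\mathbb E[\chi\langle\Psi,\Theta\rangle]}{\tau^2}-\mathbb E\langle\nabla\chi,\Psi\rangle\ge\frac{16c_1pk-2\sqrt k}\rho\ge\frac{8c_1pk}\rho,$$
where the last step uses $p\ge1/c$. Since $0\le\chi\le1$, some $\Theta$ in the support of $\chi$ has divergence at least $8c_1pk/\rho$. Substituting $\rho$ proves the claim. $\square$

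*Proof of Theorem 1.* Lemmas 2 and 3 give
$$B\ge\frac{c_0^2\,mkp}{16\,\epsilon^2\bar\alpha^2},\qquad6B+9\epsilon^2m\ge\frac{c_0^2m^2}{\bar\alpha^2}.$$
The hypotheses imply $\bar\alpha^2\le cm/\epsilon^2$. For small $c$, the term $9\epsilon^2m$ is thus at most half of the last right side. Adding the two bounds yields $B=\Omega((m^2+mkp/\epsilon^2)/\bar\alpha^2)$. If $\bar\alpha=\alpha$, this is the second term of the minimum. Otherwise it is $\Omega(mp)$. $\square$

## A.3 Detailed Analysis for Sketched SPCA

The sketching error can be large in spectral norm, but most of it affects PCA only to second order. The next lemma captures this. It starts from the form of the excess risk used by Reiss & Wahl (2020).

**Lemma 4.** *Let $m\ge n$, and let $D=U\Lambda^{1/2}V^T$ be a singular value decomposition with $U\in\mathbb R^{m\times n}$. Let $P$ be a top-$k$ projector of $C+D^TF+F^TD+R$, with $R$ symmetric. Put $G=U^TFV$ and $J=\{i:\lambda_k/2<\lambda_i<2\lambda_k\}$. Then*
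$$err(P)\le O(k)\big(\|R\|+\|G\|^2+\sqrt{\lambda_k}\,\|G_{JJ}\|\big).$$

*Proof.* Work in the eigenbasis of $C$. Let $P_*$ project onto the first $k$ coordinates, and put $M=P-P_*$. Then $\operatorname{tr}M=0$. Also, $M_{ii}=-\|Me_i\|^2$ for $i\le k$ and $M_{ii}=\|Me_i\|^2$ for $i>k$. These facts and the optimality of $P$ give
$$err=\sum_i|\lambda_i-\lambda_k|\,\|Me_i\|^2\le2\langle G,\Lambda^{1/2}M\rangle+2k\|R\|.$$

Let $M'$ keep only the $J\times J$ block of $M$. Since $\|M'\|_*\le2k$, its contribution to the right side is at most $4k\sqrt{2\lambda_k}\,\|G_{JJ}\|$.

For $i\notin J$ we have $|\lambda_i-\lambda_k|\ge\max\{\lambda_i,\lambda_k\}/2$. Hence
$$\|\Lambda^{1/2}(M-M')\|_F^2\le\sum_{i\notin J}(\lambda_i+2\lambda_k)\|Me_i\|^2\le6\,err.$$
The matrix $M-M'$ has rank at most $4k$, so it contributes at most $2\|G\|\sqrt{24k\,err}\le err/2+48k\|G\|^2$. Rearranging finishes the proof. $\square$

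*Proof of Theorem 2.* Write $\Gamma_h=S_h^TS_h/(2^hs)-I$. This matrix has zero diagonal.

**Privacy.** Step 1 is a Gaussian mechanism of sensitivity at most 2 on the honest clients' blocks, so it satisfies $(\epsilon/2,\delta/3)$-DP. Fix its outcome. Step 2 then acts row by row and does not increase norms.

Let the processed datasets differ in row $i$, with values $x$ and $x'$. The matrix $D^T(I+\Gamma_h)D$ changes by
$$xx^T-x'x'^T+(x-x')v_h^T+v_h(x-x')^T,\qquad v_h=\sum_{j\ne i}\Gamma_h[i,j]\,D[j,:]^T.$$
Given column $i$ of $S_h$, the vector $v_h$ is a sum of fixed vectors with independent random signs. Their squared norms sum to at most $m/s$. By Hoeffding's inequality in Hilbert space, with probability at least $1-\delta/3$ we have $\|v_h\|=O(\sqrt{m\ell/s})$ for all $h$.

Different levels supply disjoint entries of $\hat C$, so on this event $\hat C$ changes by at most $\Delta$ in Frobenius norm. The honest clients contribute Skellam noise with parameter at least $\mu/2$. By Lemma 1, the opened matrices are $(\epsilon/2,\delta/3)$-close for every choice of sketches in this event. Reduction modulo the field size is post-processing, and the remaining BGW messages can be simulated. Composition gives $(\epsilon,\delta)$-DP.

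**Utility.** With high probability, the noise in step 1 has norm at most $\alpha_0\le m/n$. The positive eigenvalues of $K$ then sum to at most $2m$, so step 3 does not abort.

Truncation changes $D$ by at most $1/m$ in Frobenius norm, and changes $err$ by $O(k)$. We now write $D$ for the processed data, and $D^{(h)}$ for $D$ with all columns outside level $h$ set to zero. Each client's part of $D^{(h)}$ has squared norm $O(2^hm/n)$, so
$$\|D^{(h)}\|^2=O(N2^hm/n),\qquad\operatorname{rank}D^{(h)}\le4n/2^h.\tag{9}$$

Since $\Gamma_{\min(g,h)}=\Gamma_g+\Gamma_h-\Gamma_{\max(g,h)}$, we have $\hat C=C+D^TF+F^TD+R_0$, where
$$F=\sum_h\Gamma_hD^{(h)},\qquad R_0=-\sum_{g,h}D^{(g)T}\Gamma_{\max(g,h)}D^{(h)}.$$

Let $M_1,M_2$ be fixed matrices with $m$ rows and rank at most $d\le s$. Apply Vershynin (2012, Theorem 5.39) on the span of their columns. With high probability,
$$\|M_1^T\Gamma_hM_2\|\le\tilde O\big(\sqrt{d/(2^hs)}\big)\,\|M_1\|\,\|M_2\|.$$
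We combine this with Eq. 9 three times, in the notation of Lemma 4.

- For the $(g,h)$ term of $R_0$, take $d=\min\{n,4n/2^{\min(g,h)}\}$. This gives $\|R_0\|=\tilde O(m/\sqrt{ns})$.
- For $U^T\Gamma_hD^{(h)}V$, take $d=n$. This gives $\|G\|^2=\tilde O(m/s)\le\tilde O(m/\sqrt{ns})$.
- For its $J\times J$ block, take $d=|J|$. Since $\lambda_k|J|\le2m$, this gives $\sqrt{\lambda_k}\,\|G_{JJ}\|=\tilde O(m/\sqrt{ns})$.

The Skellam entries are centered, with variance $2\mu$ and fourth moment $O(\mu^2)$. By Latała (2005), the noise matrix divided by $\kappa$ has expected norm $O(\sqrt{n\mu}/\kappa)=\tilde O(\sqrt{mn/s}/\epsilon)$. Lemma 4 now gives
$$\mathbb E\,err\le k\cdot\tilde O\Big(\frac m{\sqrt{ns}}+\frac1\epsilon\sqrt{\frac{mn}s}\Big).$$

**Choice of $s$.** The error is at most $k\alpha$ for $s=\tilde\Theta((m^2+mn^2/\epsilon^2)/(n\alpha^2))$. This is at least $n$ because $\alpha\le m/n$, and it costs $\tilde O(ns)$ bits.

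If this $s$ exceeds $m$, share the truncated columns themselves and open their noisy inner products, as SPCA does. The sensitivity is then at most 2. By Lemma 1 and Eq. 1, the error is at most $k\alpha_0$, at a cost of $\tilde O(mn)$ bits. $\square$
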